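# The Power of Reverse Handlers: An Exponential Gap between Affine and Non-Affine Backward Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reverse handlers of Sanada, Hoshino, Hirai and Katsumata let a programmer replace the backward pass of each layer by arbitrary code. We determine what this freedom adds to the heap-free calculus, with vector dimensions counted in unary. Call a program *affine* if its backward clauses are affine in the incoming gradient. This covers nested differentiation of every order and linear custom rules such as the straight-through estimator.

An affine program of size $m$ can be evaluated with $O(m^2)$ scalar registers. In contrast, one non-affine handler placed around affine ones gives access to exponentially many memory cells. Over a nontrivial finite commutative ring, evaluation is PSPACE-complete for affine programs and EXPTIME-complete in general. Over the reals, with arithmetic, swish, ReLU and rounding as primitives, we separate the two classes unconditionally: some programs of size $O(n)$ have exact affine equivalents only of size $\Omega(2^{n/3})$.

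The technical core is a time–space trade-off for an explicit swish perceptron of width $N$ and depth $k$. Every exact evaluation by algebraic operations, exponentials and logarithms with at most $(N-2)/13$ registers takes $2^{\Omega(k)}$ steps.

## 1 Introduction

Differentiable programming systems let their users nest differentiation and override derivatives. Sanada, Hoshino, Hirai and Katsumata [1] give both facilities a common form. A network is a composite of algebraic operations, and a *reverse handler* assigns a forward clause and a backward clause to each operation.

A backward clause need not be a derivative. In their straight-through estimator (STE) it is a different linear map. In their U-net it is an entire nonlinear decoder block. The authors suggest that such examples reflect a connection with lenses, rather than an excess of expressive power [1, §4, §10].

This leaves a basic question. How powerful are reverse handlers? In particular, can they be compiled, with polynomial growth in size, into nested automatic differentiation with linear custom rules?

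We prove that they cannot, and we identify the complexity of both languages. Throughout, programs do not use the heap that [1] adds for storing parameters, and a vector of dimension $p$ contributes $p$ to the size. There are three technical challenges.

**Challenge 1.** The calculus is first order, has no recursion, and uses each continuation exactly once. A short program can name only a few numbers. We obtain a large memory from the fact that a reverse handler mirrors *every* wire of the handled program, including the tapes of inner handlers. Iterating one fixed handler folds a chain into an exponentially large grid.

**Challenge 2.** Affine programs also unfold into diagrams of exponential length and width, so even one checkpoint may be too large to store. We instead regard each backward pass as a triangular linear system and compute one entry of its solution at a time.

**Challenge 3.** Over a finite ring, separating the complexities of the two languages means separating PSPACE from EXPTIME. Over the reals we can exploit the exponential inside the swish activation of [1]. A pebbling argument does not suffice, because a competing program may use identities such as $e^{a+b}=e^ae^b$ and never compute the activations of the network. We control all such programs through derivations supplied by Ax's theorem [4], and through the slice rank of a tensor of second derivatives.

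Our results are as follows.

1. A program can run a machine that makes exponentially many sweeps over exponentially many cells. Only its outermost handler needs to be non-affine (Theorem 4.4).
2. Every affine program of size $m$ can be evaluated with $O(m^2)$ registers in $2^{O(m^3)}$ steps (Theorem 5.2).
3. Exact elementary evaluation of an explicit perceptron requires memory linear in its width or time exponential in its depth (Theorem 7.2).
4. Over the reals with the primitives of §3, removing one non-affine handler can cost an exponential increase in size (Theorem 8.1). This is optimal up to the constant in the exponent.
5. Over a nontrivial finite commutative ring, evaluation is PSPACE-complete for affine programs and EXPTIME-complete in general (Theorem 8.2).

All proofs are in the appendix.

## 2 Overview

### 2.1 Reversal as Folding

Handling a chain of operations produces two rows of calls. The forward row runs from left to right, the backward row runs from right to left, and tapes join the rows vertically.

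Suppose that both rows again consist of operations, and handle the result. We get four rows. New tapes join rows 2 and 3, and the mirror images of the old tapes join rows 3 and 4. After $d$ handlers there are $2^d$ rows, each joined to the next. A column now behaves as a memory cell that is read and rewritten $2^d$ times.

### 2.2 Affine vs Non-Affine Clauses

Apply one more handler to this grid. If its backward clauses are arbitrary, the backward pass can simulate a Turing machine. If they are affine, each backward value is a sum over paths of products of local coefficients. Such a sum can be computed by repeatedly halving the paths, which takes little memory.

### 2.3 Pebbles vs Registers

Imagine changing the exponential function from $e^a$ to $e^{a+\varepsilon\xi(a)}$, where $\xi$ is additive. This respects the addition law. Ax's theorem implies that, infinitesimally, it respects every identity an elementary program can use.

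A time interval in which $\xi$ vanishes on all exponents feels this change only through the registers it starts with. We split an interval in two and apply one such change for each part. The resulting mixed derivative is too simple to be that of a wide nonlinear layer, unless the two parts together do most of the work of that layer separately. For a suitable split, both parts must then recompute almost all of a lower layer. The work doubles every three layers.

## 3 Syntax

We present the calculus with all vectors split into scalars and all intermediate results named.

Fix a commutative ring $\Bbbk$ with $1\ne0$. The *primitives* are the constants, the identity and multiplication. For $\Bbbk=\mathbb R$ we also admit
$$\mathrm{swish}(a)=\frac{a\,e^a}{1+e^a},\qquad \mathrm{relu},\qquad \mathrm{round},$$
together with all their derivatives $\varphi^{(j)}$. A derivative is set to $0$ where it does not exist. An *operation* $\mathsf{Op}:a\to b$ is a symbol with $a$ scalar arguments and $b$ scalar results.

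**Definition 3.1 (circuits).** A *circuit* $C:p\to q$ has $p$ inputs, $q$ outputs, a finite list of labelled gates, and a set of edges. A gate of type $a\to b$ has $a$ *entries* and $b$ *exits*.

Inputs and exits are *sources*. Entries and outputs are *sinks*. All of them are *ports*. An edge joins a source to a sink, and an exit may be joined only to outputs and to entries of later gates. The value of a sink is the sum of the values of the sources joined to it, the empty sum being $0$.

**Definition 3.2 (programs).** A *program* is a circuit whose labels are primitives, operations, or expressions $\mathsf{rev}(R,H):p\to p$. Here $R:p\to q$ is a program, and the *handler* $H$ consists of the following programs:

- a return clause $q\to q$;
- for finitely many operations $\mathsf{Op}:a\to b$, a forward clause $Q^{\mathrm f}_{\mathsf{Op}}:a\to b+c$ and a backward clause $Q^{\mathrm b}_{\mathsf{Op}}:b+c\to a$.

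The $c$ extra values are the *tape*. The *size* $|P|$ is the total number of circuits, gates, ports and edges occurring in $P$.

To *inline* a circuit for a gate is to put it in place of the gate, turning its inputs and outputs into identity gates.

Primitives have built-in clauses given by their reverse derivatives. Multiplication tapes $(x_1,x_2)$ and sends $y$ back to $(yx_2,yx_1)$. The gate $\varphi^{(j)}$ tapes $x$ and sends $y$ back to $y\,\varphi^{(j+1)}(x)$. The identity sends $y$ back to $y$, and a constant discards it.

**Definition 3.3 (unfolding).** The circuit $\mathcal U(P)$ is obtained from $P$ by inlining $\mathcal U(\mathsf{rev}(R,H))$ for each gate labelled $\mathsf{rev}(R,H)$.

To define the latter, let $C=\mathcal U(R)$. We require $H$ to have clauses for all operations in $C$. The *skeleton* of $C$ has a gate $g^{\mathrm f}$ for each gate $g$ of $C$, then a return gate, then gates $g^{\mathrm b}$ in the opposite order. Its edges are:

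1. a copy of the edges of $C$, running from the inputs through the gates $g^{\mathrm f}$ to the return gate;
2. tape edges from each $g^{\mathrm f}$ to $g^{\mathrm b}$;
3. the edges of $C$ reversed, running from the return gate through the gates $g^{\mathrm b}$ to the outputs.

Then $\mathcal U(\mathsf{rev}(R,H))$ is the skeleton with the unfolded clauses inlined. A program $P$ is *fully handled* if $\mathcal U(P)$ contains no operations.

As in [1], operations invoked by a clause pass to the next enclosing handler. We measure a command of [1] by its length plus the dimensions of the types of all its subphrases.

**Lemma 3.4.**

1. Consider a command of [1] with empty pure context, over the function symbols listed at the start of [1, §4]. It translates to a program of polynomial size, whose handlers are those of the command together with some that have no operation clauses. The unfolding, read as a string diagram, is the denotation of the command in the free model over $\mathbf{Smooth}$.
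2. For every program $P$, the circuit $\mathcal U(P)$ has size $2^{O(|P|)}$.

Conversely, a real program whose only activation is swish is a command of [1], with one `let` for each gate. For other rings, the corresponding model is the reverse differential category of polynomials [8].

An *interpretation* $\iota$ assigns a function $\Bbbk^a\to\Bbbk^b$ to each operation $a\to b$. Write $[\![P]\!]_\iota$ for the function computed by $\mathcal U(P)$. For a handler $H$, let $\iota^H(\mathsf{Op})$ consist of the first $b$ components of $[\![Q^{\mathrm f}_{\mathsf{Op}}]\!]_\iota$. If $H$ has no clause for $\mathsf{Op}$, let $\iota^H(\mathsf{Op})=\iota(\mathsf{Op})$.

**Definition 3.5 (affine programs).** Let $P$ be fully handled, and place it under the zero interpretation. If $\mathsf{rev}(R,H)$ occurs under $\iota$, then the clauses of $H$ occur under $\iota$ and $R$ occurs under $\iota^H$.

This occurrence of $H$ is *affine* if, for each of its backward clauses and each tape value $z$, the map $y\mapsto[\![Q^{\mathrm b}_{\mathsf{Op}}]\!]_\iota(y,z)$ is affine. The program is *affine* if all its handler occurrences are.

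Forward clauses, return clauses and dependence on the tape are unrestricted.

**Example 3.6.** The derivative operator of Abadi and Plotkin [2] is a handler without operation clauses, so it may be nested freely in an affine program. Exact backpropagation, the STE [7], stopping a gradient, and multiplying it by a fixed feedback matrix are affine. Gradient clipping and a decoder block containing swish are in general not affine.

## 4 Examples of Nested Handlers

Call a circuit *symbolic* if its gates are operations or identities. Two symbolic circuits are *equivalent* if they have the same operation gates and the same number of paths through identity gates from each input or operation exit to each operation entry or output.

Equivalent circuits compute the same function under every interpretation. Inlining symbolic circuits preserves equivalence. So does forming the skeleton, since it copies each path once and mirrors it once.

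**Example 4.1 (procedures).** Let $R:p\to q$ be a program, and choose a program $Q_{\mathsf{Op}}$ for each operation of $\mathcal U(R)$. Put $R'(x,w)=(R(x),w)$, where $w$ has dimension $q$. Let $H$ have forward clauses $Q_{\mathsf{Op}}$ with empty tapes, backward clauses without gates or edges, and return clause $(r,w)\mapsto(0,r)$. Define
$$\mathsf{call}(R,Q)(x)=\text{the last $q$ components of }\mathsf{rev}(R',H)(x,0).$$

The result of $R$ travels back along the mirror image of the wire $w$. Thus $[\![\mathsf{call}(R,Q)]\!]_\iota=[\![R]\!]_{\iota^H}$, and $H$ is affine. For symbolic unfoldings, the construction is equivalent to inlining the $\mathcal U(Q_{\mathsf{Op}})$ in $\mathcal U(R)$.

Start with one gate $\mathsf{Start}:p\to p$, and apply $\mathsf{call}$ $\ell$ times with the clause $\mathsf{Start};\mathsf{Start}$. The resulting program has size $O((\ell+1)p)$. Its unfolding is equivalent to a chain $G_0$ of $L=2^\ell$ gates $\mathsf{Start}$.

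**Example 4.2 (folding).** Add operations $\mathsf{Turn}:p\to p$ and $\mathsf{First},\mathsf{Mid},\mathsf{Last}:p+q\to p+q$. We call the first $p$ components the *head* $h$ and the other $q$ the *memory* $\mu$.

The handler $H_{\mathrm{fold}}$ has return clause $\mathsf{Turn}$ and the following clauses, in which $z$ is the tape.

| Operation | Forward clause | Backward clause |
|---|---|---|
| $\mathsf{Start}$ | $(h',\mu')=\mathsf{First}(h,0)$; result $h'$; tape $\mu'$ | head of $\mathsf{Last}(h,z)$ |
| $\mathsf{First}$ | $\mathsf{First}(h,\mu)$ | $\mathsf{Last}(h,\mu)$ |
| $\mathsf{Mid}$ | $\mathsf{Mid}(h,\mu)$ | $\mathsf{Mid}(h,\mu)$ |
| $\mathsf{Last}$ | $(h',\mu')=\mathsf{Mid}(h,\mu)$; result $(h',0)$; tape $\mu'$ | $\mathsf{Mid}(h,z)$ |
| $\mathsf{Turn}$ | $\mathsf{Turn}(h)$ | $\mathsf{Turn}(h)$ |

For $d\ge1$, the *grid* $G_d:p\to p$ has gates $(t,j)$ for $1\le t\le2^d$ and $1\le j\le L$. They are labelled $\mathsf{First}$ in row $1$, $\mathsf{Last}$ in row $2^d$, and $\mathsf{Mid}$ elsewhere. The head passes through odd rows from left to right and even rows from right to left, with a $\mathsf{Turn}$ between consecutive rows. Memory edges join $(t,j)$ to $(t+1,j)$.

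**Lemma 4.3.** If $\mathcal U(R)$ is equivalent to $G_d$, where $d\ge0$, then $\mathcal U(\mathsf{rev}(R,H_{\mathrm{fold}}))$ is equivalent to $G_{d+1}$.

A *sweep machine* consists of two circuits of primitives, $\delta:p+q\to p+q$ and $\tau:p\to p$. It has a row of cells with contents in $\Bbbk^q$, initially zero, and a head with contents in $\Bbbk^p$, initially the input. The head sweeps the row in alternating directions, starting from the left. At each cell, $\delta$ updates the head and the cell. Between sweeps, $\tau$ updates the head. The output is the final head.

**Theorem 4.4.** For $d\ge1$, the function computed by a sweep machine in $2^d$ sweeps over $2^\ell$ cells is computed by a fully handled program of size
$$O\bigl((\ell+d)(p+q)+|\delta|+|\tau|\bigr).$$
All its handlers except possibly the outermost are affine. The program can be constructed in time polynomial in its size.

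**Example 4.5 (a large perceptron).** Let $W$ be a rational $N\times N$ matrix all of whose square submatrices are invertible. For a scalar input $x$, put
$$a_{1,j}=x^j,\qquad u_{l,j}=\mathrm{swish}(a_{l,j}),\qquad a_{l+1,i}=\sum_{j=1}^N W_{ij}u_{l,j},\qquad F_{N,k}=a_{k+1,N}.$$

The matrix $W_{ij}=i^j$ qualifies. Indeed, by Descartes' rule of signs, a nonzero real polynomial with at most $r$ terms has fewer than $r$ positive roots. For this matrix, write $F_n=F_{2^n,\,2^n-1}$.

**Proposition 4.6.** For $n\ge1$, the function $F_n$ is computed by a fully handled program $P_n$ of size $O(n)$. It uses only the constants $0,\pm1$, arithmetic and swish. Its types have bounded dimension, and all its handlers except the outermost are affine.

## 5 Evaluation of Affine Programs

**Definition 5.1.** A *register program* is a straight-line program with read-only inputs and reusable registers holding elements of $\Bbbk$. An instruction adds, subtracts or applies a primitive, and writes the result to a register.

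**Theorem 5.2.** Each output of a fully handled affine program of size $m$ is computed by a register program with $O(m^2)$ registers and $2^{O(m^3)}$ instructions. For a fixed finite ring, the output can be computed from the program and its input in polynomial space.

Intuitively, each handler adds $O(m)$ registers, although it may double the width of the diagram. There is no bound on the nesting depth, and handlers may occur inside clauses.

## 6 Algebraic Preliminaries

We use two published theorems and one short lemma.

**Theorem 6.1 (Ax [4, Theorem 3], for one derivation).** Let $f_1,\dots,f_r$, with $r\ge1$, be holomorphic functions on a disc that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

For a subspace $X\subseteq\mathbb Q^N$ and a set $J\subseteq\{1,\dots,N\}$, write $X|_J$ for the projection of $X$ to the coordinates in $J$. We identify $\mathbb Q^J$ with the vectors supported on $J$.

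**Theorem 6.2 (Edmonds' matroid intersection theorem [11], for linear matroids).** For subspaces $X,Y\subseteq\mathbb Q^N$, the largest size of a set $B$ with $X|_B=Y|_B=\mathbb Q^B$ is
$$\min_J\bigl(\dim X|_J+\dim Y|_{J^c}\bigr).$$

The next lemma is Tao's computation of the slice rank of a diagonal tensor [21].

**Lemma 6.3.** Let $K$ be a field and let $c_1,\dots,c_N\in K$ be nonzero. If $\sum_jc_j\alpha_j\xi_j\eta_j$ vanishes on a product $U_0\times U_1\times U_2$ of subspaces of $K^N$, then
$$\dim U_0\le\operatorname{codim}U_1+\operatorname{codim}U_2.$$

We also use two standard facts in characteristic zero. The derivations of a finitely generated field extension form a vector space whose dimension is the transcendence degree. Elements $z_j$ are algebraically independent over the base field if $(D_iz_j)$ is invertible for some derivations $D_i$.

## 7 A Time–Space Trade-off for Perceptrons

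Fix a network as in Example 4.5, and a complex disc on which its values are holomorphic.

**Definition 7.1.** An *elementary program* has $S$ registers holding meromorphic functions of $x$ on the disc, initially $0$. A step overwrites one register with a function $f$ of one of three kinds:

1. $f$ is algebraic over the field generated by $\mathbb C(x)$ and the current register values;
2. $f=e^a$, where $a$ is holomorphic and is a current register value;
3. $f=a$, where $a$ is holomorphic and $e^a$ is a current register value.

Steps of the last two kinds are *transcendental*, and $a$ is their *exponent*. The program *computes* the final values of its registers.

**Theorem 7.2.** If $N\ge13S+2$, every elementary program with $S$ registers that computes $F_{N,k}$ has at least $2^{\lfloor(k-1)/3\rfloor}$ transcendental steps.

With $2N+O(1)$ registers, $Nk$ transcendental steps suffice. The memory threshold is therefore tight up to a constant factor. We now state the lemmas behind the theorem, for a fixed elementary program.

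### 7.1 Derivations

Let $K$ be the field generated over $\mathbb C(x)$ by all values of the program and all $a_{l,j},e^{a_{l,j}}$ with $l\le k$. Let $E$ consist of the exponents of the program and these $a_{l,j}$. Let $V$ be the $\mathbb Q$-span of $E$ in $K/\mathbb C$, and let $T_{<l}\subseteq V$ be the span of the $a_{l',j}$ with $l'<l$.

**Lemma 7.3.** For each linear map $\xi:V\to\mathbb Q$ there is a unique derivation $\partial_\xi$ of $K$ over $\mathbb C(x)$ such that
$$\partial_\xi e^a=e^a\bigl(\partial_\xi a+\xi(a)\bigr)\qquad(a\in E).$$
These derivations depend linearly on $\xi$ and commute with one another.

When a layer $l$ is understood, write $\xi_j=\xi(a_{l,j})$.

**Lemma 7.4.** The $a_{l,j}$ with $l\le k$ are linearly independent in $V$. For each $l\le k$, there are $z_1,\dots,z_N\in K$, algebraically independent over $\mathbb Q$, and nonzero $z'_1,\dots,z'_N\in K$, such that
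$$\partial_\xi a_{l',j}=0\quad(l'\le l),\qquad \partial_\xi u_{l,j}=\xi_jz_j,\qquad \partial_\xi z_j=\xi_jz'_j$$
whenever $\xi$ vanishes on $T_{<l}$.

### 7.2 Windows

**Definition 7.5.** A *window* $I$ is an interval of steps, possibly empty. Let $A_I\subseteq V$ be the span of its exponents. For $l\le k$, put
$$C_l(I)=\Bigl\{c\in\mathbb Q^N:\ \sum_jc_ja_{l,j}\in A_I+T_{<l}\Bigr\},\qquad \rho_l(I)=\dim C_l(I).$$

Intuitively, $\rho_l(I)$ measures how much of layer $l$ is exponentiated during $I$. A combination of the $a_{l,j}$ might be a sum of exponents from two windows without belonging to the span of either. The next lemma limits this kind of sharing.

**Lemma 7.6 (splitting).** If $I$ is the concatenation of windows $I_1$ and $I_2$, and $1\le l<k$, then
$$\rho_l(I_1)+\rho_l(I_2)\ge\rho_{l+1}(I)-4S.$$

**Lemma 7.7 (spreading).** If $3\le l\le k$ and $\rho_l(I)>3S$, then $\rho_{l-2}(I)\ge N-3S$.

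### 7.3 Branching

A *real machine* has a read-only input and $S$ real registers, initially zero. It can load constants, perform field operations, apply $\exp$, $\log$ and $\mathrm{round}$, and test signs. Its next instruction is an arbitrary function of the time and of the outcomes of earlier tests and roundings. Its discrete memory is thus unlimited.

**Corollary 7.8.** Let $N\ge13S+2$. Suppose that, for uncountably many real inputs $x$, a real machine with $S$ registers halts with output $F_{N,k}(x)$ after at most $T$ exponentials and logarithms. Then $T\ge2^{\lfloor(k-1)/3\rfloor}$.

## 8 Separation and Completeness

**Theorem 8.1 (Separation).** Let $\Bbbk=\mathbb R$, with the primitives of §3.

1. The function $F_n$ is computed by a program of size $O(n)$ with at most one non-affine handler.
2. Every fully handled affine program that agrees with $F_n$ on an uncountable set has size $\Omega(2^{n/3})$.
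3. Every fully handled program of size $n$ computes the same function as an affine program of size $2^{O(n)}$.

The affine program in part 2 may contain arbitrary real constants, and need not be obtained from $P_n$ by any uniform translation. By Lemma 3.4, the gap is $O(n)$ against $2^{\Omega(n)}$ in the original syntax of [1].

**Theorem 8.2 (Completeness).** Fix a finite commutative ring with $1\neq0$. Consider the problem of deciding whether a fully handled program of type $0\to1$ returns $1$, under polynomial-time reductions.

1. With the promise that the program is affine, the problem is PSPACE-complete.
2. In general it is EXPTIME-complete. It remains so when all handlers except the outermost are affine.

## 9 Related Work

Reverse handlers and their semantics are due to Sanada et al. [1], who build on handlers for arrows [18] and on the language of Abadi and Plotkin [2]. They prove soundness and adequacy, but do not study complexity or succinctness.

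The expressive power of ordinary handlers has been studied through macro translations [12, 15] and asymptotic speedups [14]. Theorem 8.1 concerns size and applies to all translations that preserve the computed function. Its target language includes first-order procedures (Example 4.1). It does not include the unrestricted continuations of [18].

Checkpointing [13, 20] reverses a computation by storing logarithmically many of its states. Under nested reversal a single state can have exponential size, so it does not directly yield Theorem 5.2. Our algorithm combines Bauer's view of derivatives as sums over paths [5] with Savitch's recursive halving [19].

Paterson and Hewitt [17] separate control structures by counting registers over uninterpreted functions. Lengauer and Tarjan [16] prove exponential pebbling trade-offs for stacks of superconcentrators, and Tompa [22] obtains trade-offs from nonsingular minors. Our recursive division into windows follows this tradition. Pebbling bounds need not survive algebraic manipulation, as the algorithms of Ben-Or and Cleve [6] and Cook and Mertz [9] show. Lemma 7.6 is what lets the argument apply to all elementary programs.

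Bounding information transfer by the rank of mixed derivatives is an idea of Abelson [3]. We apply it to derivations that perturb the exponential function, with slice rank [21] in place of matrix rank. Cucker [10] separates sequential from parallel time over the reals by a degree argument. Degree cannot serve here, since repeated squaring needs only one register. We know of no earlier exponential time–space trade-off for unrestricted elementary programs.

## 10 Conclusion and Future Work

Non-affine backward clauses add substantial power. Without them, any nesting of differentiation, procedures and custom rules can be evaluated with polynomially many registers. With a single non-affine handler, a short program can use exponentially many memory cells. Over the reals with swish, this gives an unconditional exponential gap in size.

Three questions remain. Theorem 7.2 concerns exact evaluation, and we prove no corresponding bound for approximation. We also do not classify which particular non-affine clauses suffice for the gap. Finally, Theorem 5.2 does not cover a mutable heap, through which backward clauses can exchange further information.

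## A Proofs for Section 3

**Proof of Lemma 3.4.** (1) Split variables into scalars, name all subterms, and expand vector primitives into scalar circuits. Express each symbol $\mathsf{rd}[f]$ by the derivative operator applied to $f$.

Translate $M.\mathtt{rd}(x.N)(L)$ to a gate $\mathsf{rev}(R,H)$. The program $R$ takes $x$, a vector $y$, and the other free variables of $N$, and returns $\sum_jy_jN_j$. The handler has return clause $1$ and no operation clauses. Supply $L$ for $x$ and $M$ for $y$, and keep the outputs corresponding to $x$. Every subphrase is translated once, so the size is polynomial.

In [1, §7], reverse handling is interpreted by applying an algebra structure $\alpha$ to the denotations of the body and the return clause. It satisfies $\alpha(a;b,\kappa)=\alpha(a,\alpha(b,\kappa))$. For a pure map, $\alpha$ surrounds the continuation $\kappa$ by that map and its reverse derivative. For $\mathrm{first}(\mathsf{Op})$, it surrounds $\kappa$ by the two clauses, joined by the tape.

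Write a circuit as a composite with two factors for each gate. The first is the linear map that adjoins the gate's entries to the list of all earlier sources. The second applies the gate to those entries under $\mathrm{first}$. A final linear map forms the outputs.

Apply $\alpha$ factor by factor. The reverse derivatives of the linear maps are their transposes, which give the reversed edges. Primitives give their built-in clauses, and operations give the clauses of $H$. This is Definition 3.3, and the claim follows by induction on the command.

(2) Let $u(P)$ be $2$ plus the number of gates and ports of $\mathcal U(P)$. For an absolute constant $c$,
$$u(\mathsf{rev}(R,H))\le c\,u(R)\max_{Q\in H}u(Q).$$
If the outermost circuit of $P$ has size $m_0$, then $u(P)\le m_0+2+3\sum_iu(\mathsf{rev}(R_i,H_i))$, summed over its $\mathsf{rev}$ gates. A sum of numbers that are at least $2$ is at most their product. Induction therefore gives $u(P)=2^{O(|P|)}$. There are at most $u(P)^2$ edges. ∎

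## B Proofs for Section 4

**Proof of Lemma 4.3.** We may replace $\mathcal U(R)$ by $G_d$. For $d=0$, the forward clauses give row $1$, the return clause gives the turn, and the backward clauses give row $2$ in the opposite direction. The tapes are the memory edges.

Let $d\ge1$ and $M=2^d$. The forward clauses reproduce rows $1,\dots,M$, with row $M$ relabelled $\mathsf{Mid}$. Give the name $(2M+1-t,j)$ to the gate in the backward clause of $(t,j)$.

The reversed head path visits rows $M+1,\dots,2M$ in order. It crosses row $2M+1-t$ in the direction opposite to row $t$, as their different parities require. The return clause supplies the turn after row $M$, and the backward clauses of $\mathsf{Turn}$ supply the later turns.

The tape of $\mathsf{Last}$ supplies the memory edges from $(M,j)$ to $(M+1,j)$. For $t<M$, the edges from $(t,j)$ to $(t+1,j)$ are mirrored to edges from $(2M-t,j)$ to $(2M+1-t,j)$. These are all the remaining memory edges. Finally, row $2M$ is labelled $\mathsf{Last}$ and the other new rows are labelled $\mathsf{Mid}$. ∎

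**Proof of Theorem 4.4.** Apply $H_{\mathrm{fold}}$ $d$ times to the chain of Example 4.1. This gives a program $R$ of size $O((\ell+d)(p+q))$ whose unfolding is equivalent to $G_d$.

Put $R'(h,w)=(R(h),w)$, with $w$ of dimension $p$. Let $H_{\mathrm{run}}$ have zero forward clauses, empty tapes, and return clause $(r,w)\mapsto(w,0)$. Its backward clause is $\delta$ for $\mathsf{First},\mathsf{Mid},\mathsf{Last}$, and $\tau$ for $\mathsf{Turn}$. The required program returns the first $p$ components of $\mathsf{rev}(R',H_{\mathrm{run}})(0,x)$.

The return clause feeds $x$ to the mirror image of $G_d$. That mirror image is again a grid. Its first row runs from left to right and has zero memory entries. Its gates are $\delta$ and $\tau$, so it executes the sweep machine.

Inside $H_{\mathrm{run}}$, all operations are interpreted as zero. Under this interpretation, every forward and backward clause of $H_{\mathrm{fold}}$ and of the chain handlers computes zero. Hence all inner handlers occur under the zero interpretation and are affine. ∎

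**Proof of Proposition 4.6.** We give one sweep machine, independent of $n$. Bits are stored as $0$ or $1$, and a conditional is written $bs+(1-b)t$.

A cell holds reals $u,u'$ and a bit $\mathit{mark}$. The head holds reals $x,a,\pi,i$, a direction bit, and bits $\mathit{first},\mathit{new},\mathit{carry},\mathit{end}$. Initially $a=\mathit{end}=0$ and $\pi=i=\mathit{first}=\mathit{new}=\mathit{carry}=1$.

Moving right, the head does the following at each cell.

1. Swap $\mathit{carry}$ and $\mathit{mark}$, then set $\mathit{end}\leftarrow\mathit{mark}$.
2. If $\mathit{new}$, set $u\leftarrow u'$.
3. If $\mathit{first}$, set $\pi\leftarrow\pi x$ and then $a\leftarrow a+\mathit{mark}\cdot\pi$. Otherwise set $\pi\leftarrow\pi i$ and then $a\leftarrow a+u\pi$.

Moving left, it sets $u'\leftarrow\mathrm{swish}(a)$ in the marked cell.

Each turn flips the direction. After a leftward sweep, the turn also sets $a\leftarrow0$, $\pi\leftarrow1$ and $\mathit{new},\mathit{carry}\leftarrow\mathit{end}$. If $\mathit{end}=1$, it then sets $i\leftarrow1$ and $\mathit{first}\leftarrow0$. Otherwise it sets $i\leftarrow i+1$.

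Use $N=2^n$ cells. Index the successive pairs of sweeps lexicographically by $(l,i)\in\{1,\dots,N\}^2$. By induction, after the rightward sweep of pair $(l,i)$:

- exactly cell $i$ is marked, and $\mathit{end}=1$ precisely when $i=N$;
- if $l>1$, cell $j$ holds $u=u_{l-1,j}$;
- the head holds $a=a_{l,i}$.

The leftward sweep then stores $u_{l,i}$ in the field $u'$ of cell $i$. After $2N^2$ sweeps, $a=a_{N,N}=F_n(x)$. Apply Theorem 4.4 with $\ell=n$ and $d=2n+1$. ∎

## C Proofs for Section 5

**Proof of Theorem 5.2.** Fix the whole program, of size $m$. All arities and tape dimensions in it, and in its unfoldings, are $O(m)$.

Consider a subprogram or $\mathsf{rev}$ expression $P$, occurring under $\iota$. For each port of $\mathcal U(P)$, we construct a register program that computes the value of the port from arbitrary inputs of $P$. It may use the functions $\iota(\mathsf{Op})$ as instructions. Let $s(P)$ and $t(P)\ge1$ bound the registers and instructions needed, over all ports.

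*Circuits.* Keep one register for each port of the outermost circuit of $P$. Evaluate its gates in order, using the inductively given programs for each exit of a $\mathsf{rev}$ gate. If the requested port lies inside such a gate, finish with the program for that port. This adds $O(m)$ registers to the maximum over the gates, and multiplies their maximum length by $O(m)$.

*Handlers.* Let $P=\mathsf{rev}(R,H)$ and $C=\mathcal U(R)$. Let $s_H,t_H$ be the maxima of $s,t$ over the clauses of $H$. Built-in clauses cost only a constant. We proceed in three stages.

(a) *Forward values.* In the forward half of the skeleton, a port of $C$ has the value it has in $C$ under $\iota^H$. Take the program for that port. Replace each instruction for an operation handled by $H$ with the programs for the outputs of its forward clause. The result uses $s(R)+s_H+O(m)$ registers and $O(m)\,t(R)\,t_H$ instructions. With $O(m)$ such computations and $O(m)$ further registers, we obtain the entries and tape of any gate, or the values of the return clause.

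(b) *Backward values.* For a port $v$ of $C$, let $\bar v$ be the value of its mirror image in the skeleton. There are three cases.

- If $v$ is a source, $\bar v$ is the sum of $\bar w$ over the sinks $w$ joined to it.
- If $v$ is an output, $\bar v$ is a component of the result of the return clause.
- Let $v$ be an entry of a gate with tape $z$ and backward function $B$. Write $\mathbf e_w$ for the unit vector of an exit $w$ of the gate. Since $B$ is affine,
$$\bar v=B(0,z)_v+\sum_w\bigl(B(\mathbf e_w,z)_v-B(0,z)_v\bigr)\bar w.$$

Thus the vector $\bar{\mathbf v}$ of all backward values satisfies $\bar{\mathbf v}=\Lambda\bar{\mathbf v}+\beta$, where $\Lambda$ is strictly triangular in the order of evaluation. By (a) and the programs for the backward clauses, an entry of $\Lambda$ or $\beta$ is computed with $s(R)+s_H+O(m)$ registers and $m^{O(1)}t(R)\,t_H$ instructions.

By Lemma 3.4, choose $d=O(m)$ such that $2^d$ exceeds the number of ports of $C$. Then $\Lambda^{2^d}=0$. Hence the last column of
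$$\begin{pmatrix}\Lambda&\beta\\0&1\end{pmatrix}^{2^d}$$
is $(\bar{\mathbf v},1)$. Compute one entry recursively by $(M^2)_{vw}=\sum_uM_{vu}M_{uw}$, recomputing both factors for each $u$. Each of the $d$ levels holds an accumulator and one factor. This needs $O(m)$ more registers and $2^{O(m^2)}$ evaluations of entries of $\Lambda$ and $\beta$.

(c) *Ports inside clauses.* Compute the inputs of the relevant copy of the clause by (a) and (b), and store them. Then run the clause's program for the requested port.

Altogether,
$$s(P)\le s(R)+s_H+O(m),\qquad \log t(P)\le\log t(R)+\log t_H+O(m^2).$$
The syntax tree has $O(m)$ nodes, and $R$ and the clauses are disjoint subtrees. Summing gives $s=O(m^2)$ and $\log t=O(m^3)$. At the root, $\iota$ is zero, so no operation instructions are needed.

For a finite ring, we execute this recursion without writing the register program down. Name a gate of $\mathcal U(\mathsf{rev}(R,H))$ by its skeleton gate and its position in the inlined clause. A skeleton gate is the return gate, or a gate of $\mathcal U(R)$ with a letter $\mathrm f$ or $\mathrm b$.

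Each subprogram contributes at most once to a name, so names have polynomial length. Validity of names, labels and edges are decided in polynomial space by recursion on Definition 3.3. Each sum over ports is a loop over names. The recursion has depth $O(m^2)$, and each level stores polynomially many bits. ∎

## D Proofs for Sections 6 and 7

**Proof of Lemma 6.3.** The sum of a reduced echelon basis of $U_0$ is a vector $\alpha$ with at least $\dim U_0$ nonzero coordinates. For this $\alpha$, the bilinear form $\sum_jc_j\alpha_j\xi_j\eta_j$ has rank at least $\dim U_0$. It vanishes on $U_1\times U_2$, so its rank is at most $\operatorname{codim}U_1+\operatorname{codim}U_2$. ∎

**Proof of Lemma 7.3.** For a derivation $D$ of $K$ over $\mathbb C(x)$ and $a\in E$, put
$$\theta_D(a)=\frac{De^a}{e^a}-Da.$$
If an integer combination $\sum n_aa$ is constant, so is $\prod(e^a)^{n_a}$, and therefore $\sum n_a\theta_D(a)=0$. Thus $\theta_D$ extends to a $\mathbb Q$-linear map $V\to K$. The assignment $D\mapsto\theta_D$ is $K$-linear.

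It is injective. Suppose $\theta_D=0$. Then, for $a\in E$, the derivation $D$ kills $a$ exactly when it kills $e^a$. In characteristic zero, it also kills every element algebraic over a subfield that it kills. Induction along the program and along the network shows that $D$ kills all generators of $K$.

Apply Theorem 6.1 to a basis of $V$ chosen from $E$. It shows that $K$ has transcendence degree at least $\dim V$ over $\mathbb C(x)$. The space of derivations thus has dimension at least $\dim V=\dim_K\mathrm{Hom}_{\mathbb Q}(V,K)$. So $D\mapsto\theta_D$ is bijective. This proves existence, uniqueness and linearity.

Finally, for $a\in E$,
$$\partial_\eta\partial_\xi e^a=e^a\Bigl(\bigl(\partial_\eta a+\eta(a)\bigr)\bigl(\partial_\xi a+\xi(a)\bigr)+\partial_\eta\partial_\xi a\Bigr).$$
The commutator $D=[\partial_\eta,\partial_\xi]$ is therefore a derivation with $\theta_D=0$. Hence it is zero. ∎

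**Proof of Lemma 7.4.** Let $\xi$ vanish on $T_{<l}$. The derivation $\partial_\xi$ kills $a_{1,j}=x^j$. If it kills all $a_{l',j}$ for some $l'<l$, then it kills their exponentials, hence all $u_{l',j}$ and all $a_{l'+1,j}$. This proves the first formula.

Write $a_j=a_{l,j}$ and $y_j=e^{a_j}$. Then $\partial_\xi a_j=0$ and $\partial_\xi y_j=\xi_jy_j$. The other two formulas hold with
$$z_j=\frac{a_jy_j}{(1+y_j)^2},\qquad z'_j=\frac{a_jy_j(1-y_j)}{(1+y_j)^3}.$$
These elements are nonzero whenever $a_j$ is nonconstant.

We prove linear independence by induction on the layers. It holds for $x,\dots,x^N$. Assume it for the layers up to $l<k$, and suppose $\sum_ic_ia_{l+1,i}\in T_{<l+1}$. For each $j$, choose $\xi$ that is $1$ on $a_{l,j}$ and $0$ on the other elements of those layers. Applying $\partial_\xi$ gives $(W^\top c)_jz_j=0$. Hence $W^\top c=0$, and $c=0$.

For every $l\le k$, the same choices of $\xi$ give derivations whose matrix on $z_1,\dots,z_N$ is $\mathrm{diag}(z'_j)$. So the $z_j$ are algebraically independent. ∎

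The next proofs use two observations. Let $\Xi_l(I)$ be the space of linear maps $V\to\mathbb Q$ that vanish on $A_I+T_{<l}$.

**(D1)** *The image of $\Xi_l(I)$ under $\xi\mapsto(\xi_j)_j$ is $C_l(I)^\perp$.*

Indeed, this map is dual to the map $\mathbb Q^N\to V/(A_I+T_{<l})$ whose kernel is $C_l(I)$.

**(D2)** *Let $r_1,\dots,r_S$ be the register values at the start of $I$. Let $f$ be a value held in a register during $I$, or a rational combination of exponents of $I$. Then there are $\gamma_s(f)\in K$ such that*
$$\partial_\xi f=\sum_{s=1}^S\gamma_s(f)\,\partial_\xi r_s\qquad\text{for all }\xi\text{ vanishing on }A_I.$$

The elements of $K$ that admit such coefficients form a subfield containing $\mathbb C(x)$ and the $r_s$. Differentiating a minimal polynomial shows that this subfield contains every element of $K$ algebraic over it. For an exponent $a$ of $I$ we have $\partial_\xi e^a=e^a\partial_\xi a$, so the subfield contains $a$ exactly when it contains $e^a$. Induction along $I$ proves (D2).

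**Proof of Lemma 7.6.** For $c\in C_{l+1}(I)$, write
$$\sum_ic_ia_{l+1,i}=f_c+g_c+h_c.$$
Here $f_c$ and $g_c$ are rational combinations of the exponents of $I_1$ and $I_2$, respectively. The term $h_c$ is a constant plus a rational combination of the $a_{l',j}$ with $l'\le l$.

Let $r_s$ and $r'_s$ be the register values at the starts of $I_1$ and $I_2$. Let $\gamma_s(c)$ and $\gamma'_s(c)$ be the coefficients that (D2) gives for $f_c$ and $g_c$. We make these choices on a basis and extend them linearly in $c$.

Take $\xi\in\Xi_l(I_1)$ and $\eta\in\Xi_l(I_2)$, and apply $\partial_\eta\partial_\xi$. By Lemma 7.4, $h_c$ disappears. For $f_c$, use (D2) with $\xi$ and then apply $\partial_\eta$. For $g_c$, commute the derivations, use (D2) with $\eta$, and then apply $\partial_\xi$. We obtain
$$
\begin{aligned}
\sum_jz'_j\,(W^\top c)_j\,\xi_j\eta_j=\sum_{s=1}^S\Bigl(&\partial_\eta\gamma_s(c)\cdot\partial_\xi r_s+\gamma_s(c)\cdot\partial_\eta\partial_\xi r_s\\
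&+\partial_\xi\gamma'_s(c)\cdot\partial_\eta r'_s+\gamma'_s(c)\cdot\partial_\xi\partial_\eta r'_s\Bigr).
\end{aligned}
$$

Choose linear sections of the surjections in (D1). Both sides are then $K$-valued $\mathbb Q$-trilinear forms on
$$C_{l+1}(I)\times C_l(I_1)^\perp\times C_l(I_2)^\perp.$$
Each factor on the right is a linear or bilinear form. Extend all these forms $K$-multilinearly from rational bases. The identity and its factorizations persist.

The right side vanishes once we impose the $2S$ linear conditions $\gamma_s(c)=\gamma'_s(c)=0$, the $S$ conditions $\partial_\xi r_s=0$, and the $S$ conditions $\partial_\eta r'_s=0$. Since $W$ is invertible, the diagonal form with coefficients $z'_j$ vanishes on a product of subspaces of $K^N$ with
$$\dim U_0\ge\rho_{l+1}(I)-2S,\qquad \operatorname{codim}U_1\le\rho_l(I_1)+S,\qquad \operatorname{codim}U_2\le\rho_l(I_2)+S.$$
Lemma 6.3 gives the claim. ∎

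**Proof of Lemma 7.7.** Write $C_h=C_h(I)$. We first show that for each $1\le h<k$ there is a set $J_h$ with
$$\dim\bigl(C_h\cap\mathbb Q^{J_h}\bigr)\ge|J_h|-S,\qquad \dim\,(W^\top C_{h+1})|_{J_h^c}\le S.\tag{$*$}$$

Put $X=C_h^\perp$ and $Y=W^\top C_{h+1}$, and take the $z_j$ of layer $h$. For $c\in C_{h+1}$ and $\xi\in\Xi_h(I)$, Lemma 7.4 and (D2) give
$$\sum_jz_j\,(W^\top c)_j\,\xi_j=\sum_{s=1}^S\gamma_s(c)\,\partial_\xi r_s.$$
By (D1), the pairing $(y,\xi)\mapsto\sum_jz_jy_j\xi_j$ on $Y\times X$ has rank at most $S$ over $K$.

Suppose $X|_B=Y|_B=\mathbb Q^B$ with $|B|=S+1$. In both spaces, choose vectors that restrict to the unit vectors on $B$. The determinant of their pairing matrix is a rational polynomial in the $z_j$. It becomes $\prod_{j\in B}z_j$ when the other variables are set to zero. By algebraic independence it is nonzero in $K$, which contradicts the rank bound.

Theorem 6.2 therefore gives $J_h$ with $\dim X|_{J_h}+\dim Y|_{J_h^c}\le S$. The orthogonal complement of $X|_{J_h}$ in $\mathbb Q^{J_h}$ is $C_h\cap\mathbb Q^{J_h}$. This proves $(*)$.

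Now put $J=J_{l-1}$ and $J'=J_{l-2}$. By $(*)$,
$$3S<\dim W^\top C_l\le|J|+S,$$
so $|J|>2S$.

Consider the map $c\mapsto(W^\top c)|_{J'^c}$ on $\mathbb Q^J$. It has rank at most $S$ on $C_{l-1}\cap\mathbb Q^J$, which has codimension at most $S$. Its rank is therefore at most $2S$. All square submatrices of $W$ are invertible, so this rank equals $\min(|J|,|J'^c|)$. Hence $|J'^c|\le2S$, and
$$\rho_{l-2}(I)\ge|J'|-S\ge N-3S.\qquad∎$$

**Proof of Theorem 7.2.** Call a window *full at $l$* if $\rho_l(I)\ge N-3S$. By Lemma 7.4, $\rho_l$ is zero on an empty window. Adding a step never decreases $\rho_l$, increases it by at most one, and leaves it unchanged unless the step is transcendental. In particular, a full window contains a transcendental step.

The whole program $I_0$ is full at $k$. Indeed, its registers start at zero. For $\xi\in\Xi_k(I_0)$, (D2) and Lemma 7.4 give
$$0=\partial_\xi F_{N,k}=\sum_jW_{Nj}\,\xi_jz_j.$$
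The $W_{Nj}$ are nonzero and the $z_j$ are independent, so all $\xi_j$ vanish. By (D1), $\rho_k(I_0)=N$.

Next, let $I$ be full at $l\ge4$. Lemma 7.6 with an empty second part gives $\rho_{l-1}(I)\ge N-7S\ge3S+1$. So $I$ has a prefix $I_1$ with $\rho_{l-1}(I_1)=3S+1$. For the remainder $I_2$, the same lemma gives
$$\rho_{l-1}(I_2)\ge(N-3S)-4S-(3S+1)\ge3S+1.$$
By Lemma 7.7, both $I_1$ and $I_2$ are full at $l-3$.

Repeating this $\lfloor(k-1)/3\rfloor$ times divides the program into $2^{\lfloor(k-1)/3\rfloor}$ disjoint full windows. ∎

**Proof of Corollary 7.8.** There are only countably many finite execution paths. Hence an uncountable set $X$ of the given inputs follows one path, with the same outcomes of all tests and roundings. Choose $x_0\in X$ that is an accumulation point of $X$.

On this path, delete the tests and replace each rounding by its constant outcome. At $x_0$, all denominators are nonzero and all arguments of logarithms are positive. We therefore obtain an elementary program on a small disc around $x_0$, with $S$ registers and at most $T$ transcendental steps. Its output agrees with $F_{N,k}$ on the points of $X$ in the disc. By the identity theorem it equals $F_{N,k}$, and Theorem 7.2 applies. ∎

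## E Proofs for Section 8

**Proof of Theorem 8.1.** Part 1 is Proposition 4.6. For part 3, the unfolding is a program without handlers, and Lemma 3.4 bounds its size.

For part 2, let the affine program have size $m$, and take the register program of Theorem 5.2. We execute it on a real machine.

With $\sigma=e^a/(1+e^a)$, we have $\sigma'=\sigma(1-\sigma)$. Every derivative of swish is therefore of the form $a\,p(\sigma)+q(\sigma)$ for polynomials $p,q$. Horner's rule evaluates it with one exponential and a constant number of scratch registers. ReLU, rounding and their derivatives need only sign tests, roundings and constants.

We obtain a real machine with $S=O(m^2)$ registers and at most $2^{O(m^3)}$ exponentials. Put $N=2^n$ and $k=N-1$. If $N<13S+2$, then $m=\Omega(2^{n/2})$. Otherwise Corollary 7.8 gives $\lfloor(N-2)/3\rfloor=O(m^3)$. In both cases, $m=\Omega(2^{n/3})$. ∎

**Proof of Theorem 8.2.** Boolean circuits are programs over $\Bbbk$, using $0$, $1$, $1-x$ and $xy$.

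(1) Membership is Theorem 5.2. For hardness, take a deterministic polynomial-space machine and an input. Its configurations have polynomially many bits, say $p$. Its transition function has a polynomial-size circuit, which we make the identity on halting configurations.

Build the chain of $2^p$ gates $\mathsf{Start}$ from Example 4.1, and use one more $\mathsf{call}$ to interpret $\mathsf{Start}$ by this circuit. Supply the initial configuration and test the result for acceptance. The program is affine and has polynomial size.

(2) For membership, construct and evaluate $\mathcal U(P)$, using Lemma 3.4.

For hardness, take a deterministic one-tape machine that halts within $T=2^{|w|^{O(1)}}$ steps on input $w$. Regard it as a cellular automaton with a rule $f$ of radius one, and encode the blank symbol by the zero vector.

We use a sweep machine whose cells hold symbols. Its head holds a direction bit, an acceptance bit, the last two symbols read, and a buffer. Initially the two symbols are blank and the buffer holds the starting configuration.

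On a rightward sweep, the head reads the sum of the cell and the front of the buffer, and shifts a zero into the buffer. One of the two summands is always zero: the cells are blank in the first sweep, and the buffer is blank afterwards. The head writes $f$ of the last three symbols read into the cell. It sets the acceptance bit if it reads an accepting state. Leftward sweeps change nothing. Each turn flips the direction and clears the two remembered symbols.

Each rightward sweep performs one step of the automaton and shifts the configuration one cell to the right. Thus $O(T)$ sweeps over $O(T+|w|)$ cells suffice. Round both numbers up to powers of two. Theorem 4.4 constructs, in polynomial time, a program that returns the acceptance bit. All its handlers except the outermost are affine. ∎
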